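# Energy Sufficiency in Unknown Wind Fields with an Optimal Square-Root Reserve

Claude

*Autonomous unpublished manuscript*

## Abstract

A battery-powered robot in an unknown wind must decide how much energy to keep for the trip home. We consider a single integrator robot with a parabolic power model that measures the wind exactly, but only at its own position. The wind is incompressible, slower than the robot's top speed, and independent of the robot's random choices. Its speed is at most $M$, and its average over every cube of side $\ell$ has magnitude at most $\Delta<M$. A deterministic guarantee must budget for a steady headwind of speed $M$. We present a randomized barrier layer that returns from distance $D\ge2\ell$ with probability at least $1-\delta$, on the budget for a steady headwind of speed $\Delta$ plus a reserve $O\big(\sqrt{\ell D\log(D/(\ell\delta))}\big)$. This reserve has optimal order when $D/\ell$ is large and $e^{-D/\ell}\le\delta\le\ell/D$. We also give a version of the layer that stays within a prescribed clearance of a planned path. Finally, for small $\delta$ and large $D/\ell$, a robot that relies on at most $(D/\ell)^{1/3}$ position fixes needs a reserve $\Omega(\ell^{1/3}D^{2/3})$.

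## 1. Introduction

Aerial and marine robots carry out long inspection, monitoring and rescue missions in a medium that moves. Such a robot must turn back while it can still reach its charging station, and any energy held in reserve is lost to the mission.

Fouad et al. (2023) treat this requirement, called energy sufficiency, with a Control Barrier Function (CBF) layer placed on top of a path planner. Their guarantee relies on a known energy cost per unit distance, and they leave wind fields for future work. The difficulty with wind is that its average over a region says little about the wind along one trajectory. Gusts of zero mean can oppose a predictable robot at every instant.

In this work we determine how much energy such gusts cost. Let $\Gamma(a)$ be the least energy per unit distance against a steady headwind $a$. Let $B(D,\delta)$ be the least budget that brings the robot home from distance $D$, with probability at least $1-\delta$, in every incompressible wind with speed at most $M$ and mean at most $\Delta$ at scale $\ell$. We assume that $M$ is below the robot's top speed, that the robot reads the wind exactly at its own position, and that the wind does not react to its random choices. Our main result is that, for large $D/\ell$ and $\delta\le\ell/D$,

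$$
B(D,\delta)=\Gamma(\Delta)\,D+\Theta\Big(\min\big\{D,\sqrt{\ell D\log(1/\delta)}\big\}\Big).\tag{1}
$$

When $\Delta=0$, this holds for every $\delta$ below a constant. Thus worst-case incompressible gusts need a reserve of the same order as independent noise. We assume no statistical model, no continuity in time and no uniform bound on the wind's gradient.

The layer is simple. The robot drifts with the gusts and occasionally hops to a random nearby point, at a rate that grows linearly with the headwind it feels. This rate cancels the local wind exactly in a barrier inequality for the robot's probability density. The wind then enters only through the landings, which average it over a cube.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 develops the barrier condition, which Sections 5 and 6 apply in open space and along a planned path. Section 7 proves the lower bounds, and Section 8 concludes.

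## 2. Related work

CBFs (Ames et al., 2019) have been used for energy sufficiency by Notomista et al. (2018) and Fouad et al. (2023). We take our power model, energy barrier and sliding reference point from the latter. Robust CBFs (Jankovic, 2018) handle a bounded disturbance through its worst pointwise value. Our condition is closer to the density functions of Rantzer (2001).

Burago et al. (2017, 2020) study navigation in incompressible flows with small averages over cubes, and we adopt their mean drift assumption. They show that a unit-speed swimmer can cover distance $D$ in time $aD+O(1)$ for every $a>1/(1-\Delta)$. Their flows may be faster than the swimmer, but the path is chosen with knowledge of the flow, including its future. Kryzhevich and Stepanov (2022) give constructive results for a given field, and Burago (2026) studies when a flow strictly shortens travel. Gunnarson et al. (2021) find numerically that sensing the local velocity greatly helps a swimmer. To our knowledge, the optimal second-order cost under such sensing has not been determined before.

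Changing course more often when conditions worsen is the mechanism of bacterial chemotaxis (Berg and Brown, 1972). Event rates tied to the increase of a potential appear in rejection-free sampling (Peters and de With, 2012), and switching probabilities tied to the current loss appear in online learning (Geulen et al., 2010). Dekel et al. (2014) prove a $T^{2/3}$ lower bound, up to logarithms, for bandits with switching costs. Our square-root lower bound borrows their idea of hiding information behind a random walk.

## 3. Background

### 3.1 Control barrier functions

We describe safe sets as sublevel sets of a function $\varphi(t,x)$, so that $-\varphi$ plays the role of the usual CBF. A feedback $\nu$ keeps these sets forward invariant under all velocity disturbances of size at most $M$ if

$$
\partial_t\varphi+\nu\cdot\nabla\varphi+M|\nabla\varphi|\le0.\tag{2}
$$

Our aim is a probabilistic version of (2) with the mean wind in place of $M$.

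### 3.2 Problem definition

The position $x\in\mathbb R^d$, $d\ge2$, and the consumed energy $E$ satisfy

$$
\dot x=u+V(t,x),\qquad \dot E=P(|u|),\qquad |u|\le u_{\max},
$$

where $P(v)=m_0+m_1v+m_2v^2$ with $m_0,m_2>0$ and $m_1\ge0$. The charging station is at the origin.

**Definition 1.** Fix $0\le\Delta<M<u_{\max}$ and $\ell>0$. An *admissible wind* is a Borel field $V$, of class $C^1$ in $x$ with gradient locally bounded in $(t,x)$, such that for all $t\ge0$ and all $x$,

$$
\operatorname{div}V=0,\qquad |V|\le M,\qquad
\Big|\ell^{-d}\int_{[-\ell/2,\ell/2]^d}V(t,x+z)\,dz\Big|\le\Delta.\tag{3}
$$

The robot knows these parameters and its starting point. A *policy* chooses $u(t)$ as a progressively measurable function of a private random seed and the readings $V(s,x(s))$, $s\le t$. These data also determine the position. We require the closed loop to have a unique solution that depends measurably on the seed and measurably and causally on the wind. The wind may be tailored to the policy, but is fixed before the seed is drawn.

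A budget is *sufficient* for $(D,\delta)$ if, from every starting point at distance $D$, some policy reaches the station within that budget with probability at least $1-\delta$ in every admissible wind. The infimum of sufficient budgets is $B(D,\delta)$.

Throughout, $0<\delta<1$. The positive constants $c,C,C_0,\dots$ depend only on $d,P,u_{\max},M,\Delta$, and $c,C$ may change between occurrences. Dividing time, position and energy by $\ell$ preserves the model, so **in all constructions and proofs we take $\ell=1$**. We write $Q=[-\frac12,\frac12]^d$.

For $0\le a<u_{\max}$, define

$$
\Gamma(a)=\min_{a<v\le u_{\max}}\frac{P(v)}{v-a},
$$

and let $v_a$ attain the minimum. The function $\Gamma$ is strictly increasing.

**Lemma 1.** *For every unit vector $e$ and every $|u|\le u_{\max}$,*

$$
P(|u|)\ge\Gamma(a)(e\cdot u-a)+m_2|u-v_ae|^2.
$$

*Proof.* The function $F(u)=P(|u|)-\Gamma(a)(e\cdot u-a)$ is nonnegative on the control ball and vanishes at $u^*=v_ae$. Since $F(u)-m_2|u|^2$ is convex, for $0<s<1$,

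$$
0\le F((1-s)u^*+su)\le sF(u)-m_2s(1-s)|u-u^*|^2.
$$

Divide by $s$ and let $s\to0$. ∎

**Proposition 1.** *The least sufficient budget for deterministic policies is $\Gamma(M)D$, even when $\Delta=0$.*

*Proof.* The control $u=-v_Mx/|x|$ reduces $|x|$ at rate at least $v_M-M$, so it uses at most $\Gamma(M)D$.

Conversely, start at $-De_1$ and let $\bar x(t)$ be the trajectory produced by the constant reading $-Me_1$. The wind

$$
V(t,x)=-M\cos\big(2\pi(x_2-\bar x_2(t))\big)\,e_1
$$

is admissible, has zero cube averages, and produces that reading along $\bar x$. Hence the robot follows $\bar x$, and Lemma 1 gives $\dot E\ge\Gamma(M)\dot x_1$. ∎

For example, take $P(v)=1+v^2$, $u_{\max}=3$, $M=1$ and $\Delta=0$. Then $\Gamma(M)/\Gamma(\Delta)=1+\sqrt2$.

## 4. A barrier condition for the mean wind

### 4.1 Hop construction

The control $u=z/T-V(t,x)$ displaces the robot by exactly $z$ in time $T$, and is allowed when $T\ge|z|/(u_{\max}-M)$. We call this a *relocation*. At the least such $T$ it costs at most $C|z|$.

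A *hop* is a relocation by a fresh uniform vector in $Q$, with fixed duration $\tau=\sqrt d/(u_{\max}-M)$.

The layer is specified by an open region $\mathcal O\subset\mathbb R\times\mathbb R^d$, a cruise control $\nu(t,x)$ with $|\nu|\le u_{\max}$, and a continuous function $\varphi(t,x)$. Near the closure of $\mathcal O$, both $\nu$ and $\varphi$ are smooth in $x$ and piecewise smooth in $t$. For $0<\varepsilon\le1$, we call $\varphi$ *$\varepsilon$-regular* if, for every $(t,x)\in\mathcal O$, it is $\varepsilon$-Lipschitz and $\nabla\varphi$ is $\varepsilon^2$-Lipschitz on $[t-\tau,t+\tau]\times(x+Q)$.

**Definition 2.** In a *run*, the robot cruises with $u=\nu(t,x)$. While cruising, it starts a hop at rate

$$
q(t,x)=M|\nabla\varphi|+V(t,x)\cdot\nabla\varphi\ \ge0,\tag{4}
$$

and it resumes cruising after the hop. The run *stops* at the first time the robot is not hopping and $(t,x(t))\notin\mathcal O$. Until then it is *active*.

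The rate (4) uses only the wind at the robot. If $\varphi$ is $\varepsilon$-regular, then $q\le2M\varepsilon$. The number $N$ of hops in a running time $T$ then satisfies $\mathbb E e^N\le e^{(e-1)2M\varepsilon T}$. So, with probability at least $1-\delta/2$,

$$
N\le4M\varepsilon T+\log(2/\delta).\tag{5}
$$

### 4.2 Density bound

**Theorem 1.** *There is a constant $C_0$ with the following property. Suppose that $\varphi$ is $\varepsilon$-regular and*

$$
\partial_t\varphi+\nu\cdot\nabla\varphi+\Delta|\nabla\varphi|-\operatorname{div}\nu+C_0\varepsilon^2\le0\quad\text{on }\mathcal O.\tag{6}
$$

*Suppose also that the run starts at time $0$ from a position with density at most $Ae^{-\varphi(0,\cdot)}$. Then, for every admissible wind, $t\ge0$ and closed set $S$,*

$$
\Pr\big(\text{active at }t,\ x(t)\in S\big)\le CA\int_{S+Q}e^{-\varphi(t,x)}\,dx.\tag{7}
$$

*Proof.* Set $V=0$ at negative times. Set $q=0$ at negative times and outside $\mathcal O$. Define

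$$
(\mathcal K\rho)(t,x)=\int_Q(q\rho)(t-\tau,x-z)\,dz.
$$

If $\rho$ is the density of the cruising robot, then $\mathcal K\rho$ is the density of landings per unit time. We compare $\rho$ with $f=Ae^{-\varphi}$.

Fix $(t,x)\in\mathcal O$ and put $p=\nabla\varphi(t,x)$. Regularity gives, for $z\in Q$,

$$
\begin{aligned}
q(t-\tau,x-z)&\le M|p|+V(t-\tau,x-z)\cdot p+C\varepsilon^2,\\
f(t-\tau,x-z)&\le(1+C\varepsilon)f(t,x).
\end{aligned}
$$

The first right-hand side is nonnegative, so that inequality also holds where $q$ was set to zero. Integrating over $Q$, and using (3) and $|p|\le\varepsilon$, we obtain a constant $C_0$ such that

$$
\mathcal Kf\le\big((M+\Delta)|\nabla\varphi|+C_0\varepsilon^2\big)f.\tag{8}
$$

Let $d/dt$ denote differentiation along an integral curve of $\nu+V$ in $\mathcal O$. The term $V\cdot\nabla\varphi$ in $df/dt$ cancels the one in (4). Therefore, by (6) and (8),

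$$
\frac{df}{dt}+(q+\operatorname{div}\nu)f
=\big(M|\nabla\varphi|+\operatorname{div}\nu-\partial_t\varphi-\nu\cdot\nabla\varphi\big)f
\ge\mathcal Kf.\tag{9}
$$

Let $\rho_n(t,\cdot)$ be the density of the position on the event that the robot is active, cruising, and has completed at most $n$ hops. Put $\rho_{-1}=0$. Since $\operatorname{div}V=0$, Liouville's formula gives

$$
\frac{d\rho_n}{dt}+(q+\operatorname{div}\nu)\rho_n=\mathcal K\rho_{n-1}.
$$

At the beginning of each maximal piece of an integral curve in $\mathcal O\cap\{t\ge0\}$, we have $\rho_n\le f$. This is the hypothesis if the piece begins at time $0$, and $\rho_n=0$ if it enters through the boundary. If $\rho_{n-1}\le f$, then (9) and scalar comparison give $\rho_n\le f$. By induction this holds for all $n$. At most $t/\tau$ hops are completed by time $t$, so the cruising density is at most $f$.

Finally, a robot that is hopping in $S$ at time $t$ started its hop in $S+Q$ during $[t-\tau,t]$. This has probability at most $\int_{t-\tau}^t\int_{S+Q}qf$. By regularity and $q\le2M$, that is at most $C\int_{S+Q}f(t,\cdot)$. ∎

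## 5. Energy sufficiency in open space

We now aim the robot at the station, at the speed that is optimal against the mean wind.

**Theorem 2.** *For $D\ge2\ell$,*

$$
B(D,\delta)\le\Gamma(\Delta)D+C\sqrt{\ell D\log\frac{D}{\ell\delta}}.\tag{10}
$$

*Proof.* Put $\lambda=\log(D/\delta)\ge\log2$ and $\theta=\sqrt{\lambda/D}$. We must bound the reserve by $C\theta D$. If $\theta$ exceeds a fixed small constant, Proposition 1 suffices. We therefore assume that $\theta$ is small.

Write $v=v_\Delta$, $g=v-\Delta$ and $k=(d-1)v/g$. Choose

$$
\mathcal O=\{|x|>1/\theta\},\qquad
\nu=-v\frac{x}{|x|},\qquad
\varphi=\theta|x|+k\log\max\{|x|,1\}+\kappa t.
$$

On $|x|\ge1/(2\theta)$, the gradient of $\varphi$ is $O(\theta)$ and its Hessian is $O(\theta^2)$. So $\varphi$ is $C_1\theta$-regular for all $\kappa\in[0,g\theta]$. Since $\operatorname{div}\nu=-(d-1)v/|x|$, the left side of (6) is

$$
\kappa-g\Big(\theta+\frac{k}{|x|}\Big)+\frac{(d-1)v}{|x|}+C_2\theta^2
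=\kappa-g\theta+C_2\theta^2,
$$

where $C_2=C_0C_1^2$. We take $\kappa=g\theta-C_2\theta^2\ge g\theta/2$.

The policy makes one hop, resets its clock, and starts the run. When the run stops, it relocates to the station at cost at most $C/\theta$.

The initial density is the indicator of a unit cube centred at distance $D$, so we can take $A=CD^ke^{\theta D}$. By (7), and since $1/\theta\le C\sqrt D$,

$$
\Pr(\text{active at }t)\le CD^k\theta^{-d}e^{\theta D-\kappa t}\le CD^{k+d}e^{\theta D-\kappa t}.
$$

Since $e^{-\lambda}=\delta/D$, for a large enough $C_3$ this is at most $\delta/2$ at time

$$
T=\frac{\theta D+C_3\lambda}{\kappa}
=D\,\frac{1+C_3\theta}{g-C_2\theta}\le\frac Dg+C\theta D.
$$

With probability at least $1-\delta$, the run stops by time $T$ and (5) holds. Each hop costs at most $C$, so the total energy is then at most

$$
P(v)T+C(\theta T+\lambda+1)+C/\theta\le\Gamma(\Delta)D+C\theta D.
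$$

Here we used $\lambda=\theta^2D$ and $1/\theta=\theta D/\lambda$. ∎

This gives a layer that works with any mission. For $D\ge2\ell$, let $b(D)$ be the right side of (10), and set $b(D)=b(2\ell)$ otherwise. Increase $C$ so that $b(2\ell)$ pays for a relocation of length $2\ell$. For a battery capacity $E_{nom}$, define

$$
h_e=E_{nom}-E-b(|x|).
$$

**Corollary 1.** *Suppose that $h_e(0)\ge0$. Apply any mission control until $h_e$ first vanishes. Then return by the policy of Theorem 2 with a fresh seed, or by relocation if $|x|<2\ell$. In every admissible wind, the robot reaches the station with $E\le E_{nom}$ with probability at least $1-\delta$.*

*Proof.* The function $h_e$ is continuous and must vanish eventually, because $\dot E\ge m_0$. At that time the remaining energy is $b(|x|)$. Condition on the mission. The time-shifted wind is admissible and independent of the fresh seed, so the proof of Theorem 2 applies. ∎

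## 6. Energy sufficiency over a planned path

When obstacles are present, a planner supplies a polygonal path home, and the robot must stay close to it. We continue to assume that the wind is defined and admissible on all of $\mathbb R^d$.

Let a reference point $r(t)$ move along the path at speed $v_0$, resting before the run and after it reaches the end. Put $y=x-r(t)$ and choose

$$
\nu=\dot r(t),\qquad \varphi=\sqrt{1+\theta^2|y|^2}-\kappa t,\qquad \kappa=\Delta\theta+C_4\theta^2.\tag{11}
$$

**Lemma 2.** *There is a constant $C_4$ such that, for small $\theta$ and any region $\mathcal O$, a run of (11) with initial density at most $Ae^{-\varphi(0,\cdot)}$ satisfies*

$$
\Pr\big(\text{active at }t,\ |y(t)|\ge R\big)\le CA\theta^{-d}e^{\kappa t-\theta R/2}.
$$

*Proof.* There is a constant $C_5$ such that $\varphi$ is $C_5\theta$-regular whenever $0\le\kappa\le(\Delta+1)\theta$. We have $\operatorname{div}\nu=0$, $|\nabla\varphi|\le\theta$ and $\partial_t\varphi+\nu\cdot\nabla\varphi=-\kappa$. Hence (6) holds with $C_4=C_0C_5^2$ and small $\theta$. Now apply (7), using $e^{-\theta|y|}\le Ce^{-\theta R/2}e^{-\theta|y|/2}$ for $|y|\ge R-\sqrt d$. ∎

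**Theorem 3.** *Consider a polygonal path of length $L\ge2\ell$ from the robot to the station, and put $\lambda=\log(L/(\ell\delta))$. For every clearance $w$ with $C\ell\lambda\le w\le L$, there is a policy that, in every admissible wind, always stays within distance $w$ of the path. With probability at least $1-\delta$, it reaches the station using energy at most*

$$
\Gamma(0)L+C\Big(\Delta L+\frac{\ell\lambda L}{w}+w\Big).
$$

*Proof.* Let $\theta=K\lambda/w$ for a large constant $K$. The lower bound on $w$ makes $\theta$ small.

The policy works in rounds. A round begins at the reference point with one hop, during which the reference rests. It continues with a run of (11) in $\mathcal O=\{|y|<w/2\}$, until the run stops or the reference reaches the station. The reference then rests while the robot relocates to it. At all times $|y|\le w/2+C\le w$.

Condition on the earlier rounds. Lemma 2 applies with $A=C$. Put

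$$
T_0=\frac{\theta w}{16\kappa}=\frac{w}{16(\Delta+C_4\theta)}.
$$

The offset $y$ starts bounded and has bounded speed, and $w$ is large. Hence a run that stops has $|y|\ge w/4$ throughout the preceding unit of time. Integrating Lemma 2 over $[0,T_0]$ gives

$$
\Pr(\text{stop by }T_0)\le CT_0\theta^{-d}e^{-\theta w/16}\le CL^{d+2}(\delta/L)^{K/16},
$$

where we used $T_0\le Cw/\theta$ and $1/\theta\le w\le L$.

Let $n=\lceil L/(v_0T_0)\rceil\le CL$. For large $K$, a union bound shows that, with probability at least $1-\delta/2$, none of the first $n$ runs stops by $T_0$. The trip then ends within $n$ rounds.

The total running time is $L/v_0$, so cruising costs at most $\Gamma(0)L$. By (5), the hops within runs cost at most $C(\theta L+\lambda)$, except with probability $\delta/2$. Opening hops and closing relocations cost at most

$$
Cwn\le C\big((\Delta+\theta)L+w\big).
$$

Adding these costs proves the claim. ∎

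Choosing $w=\sqrt{\ell L\lambda}$, when this is in the allowed range, gives the budget $\Gamma(0)L+C(\Delta L+\sqrt{\ell L\lambda})$. The same barrier also sharpens Theorem 2 when the mean wind vanishes.

**Proposition 2.** *If $\Delta=0$ and $D\ge2\ell$, then $B(D,\delta)\le\Gamma(0)D+C\sqrt{\ell D\log(2/\delta)}$.*

*Proof.* Put $\lambda=\log(2/\delta)$ and $\theta=\sqrt{\lambda/D}$. By Proposition 1, we may assume that $\theta$ is small. First relocate by a uniform vector in the ball of radius $1/\theta$, in the fixed time $1/(\theta(u_{\max}-M))$. Then run (11) along the segment from the original position to the station, without stopping, for time $T=D/v_0$.

Lemma 2 applies with $A=C\theta^d$ and $\kappa T\le C\lambda$. Thus $|y(T)|\le C\lambda/\theta$ with probability at least $1-\delta/2$. A final relocation and (5) give the bound. ∎

## 7. Optimality of the reserve

In this section the robot starts at $-De_1$, and we count it as having arrived once it reaches the hyperplane $x_1=0$. We draw a random admissible wind $V=-\Delta e_1+W$, independently of the seed. If the failure probability exceeds $\delta$ on average, then it does so for some fixed wind.

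Write $\Gamma=\Gamma(\Delta)$ and $\xi=u-v_\Delta e_1$. By Lemma 1, the energy at the arrival time $t_*$ satisfies

$$
E(t_*)\ge\Gamma D+\int_0^{t_*}\big(m_2|\xi|^2-\Gamma W_1\big)\,dt,\tag{12}
$$

and the integrand is bounded. We always have $t_*\ge D/(u_{\max}+M)$. A robot that has not arrived by $T_*=(\Gamma+1)D/m_0$ has already spent $\Gamma D+D$, so only $t_*\le T_*$ needs attention.

We use a standard change of measure in the following form.

**Lemma 3.** *Let $Z_0,\dots,Z_{N-1}$ be adapted random variables with conditional means $\mu_j$ and conditional variances $\sigma_j^2$ given the past. Suppose that $|Z_j-\mu_j|\le H$. Let $0<\lambda\le N$ and $\alpha=H^{-1}\sqrt{\lambda/N}$. With probability greater than $e^{-\lambda}/2$,*

$$
\sum_{j<n}Z_j\ge\sum_{j<n}(\mu_j+\alpha\sigma_j^2)-2H\sqrt N\qquad\text{for all }n\le N.
$$

*Proof.* Define a new probability measure by the density $\prod_j(1+\alpha(Z_j-\mu_j))$. Under it, $Z_j$ has conditional mean $\mu_j+\alpha\sigma_j^2$ and conditional variance at most $H^2$. The maximal inequality for martingales gives the displayed event a new probability of at least $3/4$. The density has second moment at most $(1+\alpha^2H^2)^N\le e^\lambda$. By Cauchy–Schwarz, the original probability is at least $\frac9{16}e^{-\lambda}$. ∎

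### 7.1 Continuous sensing

Random gusts alone do not prove a lower bound, because the robot might steer into tailwinds and save energy in proportion to $D$. We construct gusts for which such steering costs more than it saves.

**Theorem 4.** *There are constants $\delta_0,D_0,c>0$ such that, for $\delta\le\delta_0$ and $D\ge D_0\ell$,*

$$
B(D,\delta)\ge\Gamma(\Delta)D+c\min\big\{D,\sqrt{\ell D\log(1/\delta)}\big\}.
$$

*Proof.* On each interval $[j,j+1)$, let $\beta(t)$ be an independent standard Brownian motion started uniformly in $[0,2\pi)$. For a small constant $0<a\le M-\Delta$, take

$$
W(t,x)=-a\cos(2\pi x_2+\beta(t))\,e_1.
$$

Every realization gives an admissible wind. Put $\psi(t)=2\pi x_2(t)+\beta(t)$ and

$$
X_j=\int_j^{j+1}\cos\psi\,dt,\qquad
U_j=\int_j^{j+1}u_2^2\,dt,\qquad
Z_j=\Gamma aX_j+m_2U_j.
$$

Let $\mathbb E_j$ denote expectation given the seed and the wind before time $j$. Under this conditioning, $\psi(j)$ is uniform on the circle and $d\psi=2\pi u_2\,dt+d\beta$. The control $u_2$ is a bounded causal functional of $\cos\psi$.

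Let $\mathbb E^0$ refer to stationary Brownian motion on the circle, with the control given by the same functional. By Girsanov's theorem, the conditional law of $\psi$ has density

$$
\exp(I-2\pi^2U_j),\qquad I=2\pi\int_j^{j+1}u_2\,d\psi,
$$

with respect to that law. The reflection $\psi\mapsto-\psi$ preserves the reference law and the readings. It therefore preserves $u_2$, $X_j$ and $U_j$, and changes the sign of $I$. For every nonnegative function $F$ of the readings on $[j,j+1)$, we get

$$
\mathbb E_jF=\mathbb E^0\big[F\cosh(I)\,e^{-2\pi^2U_j}\big]\ge\mathbb E^0\big[Fe^{-2\pi^2U_j}\big].\tag{13}
$$

Put $\gamma=e^{-2\pi^2u_{\max}^2}$. We apply (13) to $F=1+X_j$, $F=U_j$ and $F=X_j^2$. Using $|X_j|\le1$, $\mathbb E^0X_j=0$ and $e^{-z}\ge1-z$, we obtain

$$
\mathbb E_jX_j\ge-4\pi^2\,\mathbb E^0U_j,\qquad
\mathbb E_jU_j\ge\gamma\,\mathbb E^0U_j,\qquad
\mathbb E_jX_j^2\ge\gamma\,\mathbb E^0X_j^2\ge c.
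$$

Choose $a$ so that $4\pi^2\Gamma a/\gamma\le m_2/2$. The first two inequalities give

$$
\mu_j=\mathbb E_jZ_j\ge\tfrac12m_2\,\mathbb E_jU_j\ge0.
$$

Since $U_j$ and $Z_j$ are bounded, the third gives

$$
c\le\mathbb E_j(Z_j-m_2U_j)^2\le2\,\mathbb E_jZ_j^2+C\,\mathbb E_jU_j\le C(\sigma_j^2+\mu_j).
$$

Apply Lemma 3 with a constant $H\ge1$, with $N=\lceil T_*\rceil$ and with $\lambda=\min\{N,\log(1/(2\delta))\}$. Then $\alpha\le1$, so $\mu_j+\alpha\sigma_j^2\ge c\alpha$. With probability greater than $\delta$, either $t_*>T_*$, or (12) and $|\xi|\ge|u_2|$ give

$$
E(t_*)-\Gamma D\ge c\alpha\lfloor t_*\rfloor-2H\sqrt N-C\ge c\sqrt{\lambda D}-C\sqrt D.
$$

For small $\delta_0$ and large $D_0$, the first term is at least twice the second. ∎

Theorems 2 and 4, together with Proposition 1, prove (1), because $\log(D/(\ell\delta))\le2\log(1/\delta)$ when $\delta\le\ell/D$. For $\Delta=0$, Proposition 2 extends (1) to all $\delta\le\delta_0$.

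### 7.2 Occasional position fixes

The square-root reserve requires sensing as well as randomness. A *policy with $n$ fixes* receives no continuous readings. At no more than $n$ adaptively chosen times, it is told its position and even the entire past of the wind.

We use Carleson's theorem in its weak maximal form (Carleson, 1966; Lacey and Thiele, 2000). For complex $F\in L^2([0,s])$ and $\eta>0$,

$$
\operatorname{meas}\Big\{\omega\in\mathbb R:\ \sup_{t\le s}\Big|\int_0^te^{-i\omega t'}F(t')\,dt'\Big|\ge\eta\Big\}\le\frac{C}{\eta^2}\|F\|_2^2,\tag{14}
$$

with an absolute constant $C$.

**Theorem 5.** *There are constants $\delta_1,D_1,c>0$ such that, for $\delta\le\delta_1$ and $D\ge D_1\ell$, every policy with at most $(D/\ell)^{1/3}$ fixes needs a budget of at least*

$$
\Gamma(\Delta)D+c\,\ell^{1/3}D^{2/3}
$$

*to arrive with probability at least $1-\delta$ in every admissible wind.*

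*Proof.* Divide time into epochs of length $s=(D/\lambda)^{1/3}$, where $\lambda$ is a large constant. The constants $c,C$ below do not depend on $\lambda$. The wind involves only the first two coordinates, and a bar denotes projection onto them.

Take a smooth cutoff $\chi$ that equals $1$ on $|\zeta|\le1/4$ and vanishes on $|\zeta|\ge1/3$. Independently in each epoch, draw $\omega$ uniformly from $[0,a]$ and $\zeta_0$ uniformly from $\mathbb R^2/\mathbb Z^2$. Extend

$$
\Psi(\zeta)=\chi(\zeta)\big(a\zeta_2-\tfrac12\omega|\zeta|^2\big)
$$

$\mathbb Z^2$-periodically. With time measured from the start of the epoch, set

$$
W=(\partial_2\Psi,-\partial_1\Psi)(\zeta),\qquad
\zeta=\bar x-\zeta_0-(v_\Delta-\Delta+a)te_1.
$$

The wind is admissible for a small constant $a>0$. Along the robot's trajectory,

$$
\dot\zeta=W-ae_1+\bar\xi.\tag{15}
$$

At the start of epoch $j$, the control up to the next fix is already determined. Extend it by $v_\Delta e_1$ to the end of the epoch. Along the resulting *planned* trajectory, define

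$$
U_j=\int|\xi|^2dt,\qquad X_j=\int W_1\,dt,\qquad Z_j=m_2U_j-\Gamma X_j.
$$

In an epoch without a fix, $Z_j$ is the actual contribution to (12). In any other epoch it differs from that contribution by at most $Cs$.

Condition on the seed and the earlier epochs, so that the planned $\xi$ is deterministic. For each $\omega$, equation (15) preserves the uniform law on the torus, on which $W$ has mean zero. Hence $\mathbb E_jX_j=0$ and $\mu_j=m_2U_j$.

Suppose that $U_j\le\eta_0$, a small constant. In the disc $|\zeta|\le1/4$, equation (15) reads $\dot\zeta=i\omega\zeta+\bar\xi$ in complex notation. So, until $\zeta$ leaves the disc,

$$
|\zeta(t)|\le|\zeta(0)|+\Big|\int_0^te^{-i\omega t'}\bar\xi\,dt'\Big|.
$$

By (14), the last term stays below $1/8$ for at least half of the values of $\omega$. Independently, $|\zeta(0)|\le1/8$ with probability $\pi/64$. When both events occur, $\zeta$ stays in the disc for the whole epoch. For large $s$, equation (15) then gives

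$$
X_j\ge as-\tfrac12-\sqrt{\eta_0s}\ge as/2.
$$

In every epoch, therefore, either $\mu_j\ge m_2\eta_0$ or $\sigma_j^2\ge cs^2$.

Apply Lemma 3 with $H=Cs$ and $N=\lceil T_*/s\rceil$. Since $\alpha s^2\ge c\sqrt{\lambda s^3/D}=c$, we have $\mu_j+\alpha\sigma_j^2\ge c$ in every epoch. With probability greater than $e^{-\lambda}/2$, either $t_*>T_*$ or

$$
E(t_*)-\Gamma D\ge\frac{cD}{s}-Cs\sqrt N-Cs(D^{1/3}+1)
\ge\big(c\lambda^{1/3}-C\big)D^{2/3}.
$$

Choose $\lambda$ large, then $D_1$ large, and put $\delta_1=e^{-\lambda}/2$. ∎

## 8. Conclusions

We have studied energy sufficiency in unknown incompressible winds that are slower than the robot. A deterministic layer must budget for the peak wind. A randomized layer that reads the local wind needs only the budget for the mean wind and a square-root reserve. In the range of (1), the leading term is exact and the reserve has optimal order.

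Some gaps remain. For $\Delta>0$ and $\ell/D<\delta\le\delta_0$, our bounds on the reserve differ by a factor of up to order $\sqrt{\log(D/\ell)}$. We do not claim that the dependence on clearance in Theorem 3 or the exponent in Theorem 5 is optimal, and we have not optimized the constants.

Our hops rely on exact cancellation of the measured wind. It remains open whether the square-root reserve survives sensor noise, vehicle inertia, or gusts faster than the robot.
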